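\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\GG{\mathbb{G}}
\newcommand\g{\mathfrak{g}}
\newcommand\cG{\mathcal{G}}
\newcommand\cP{\mathcal{P}}
\newcommand\cN{\mathcal{N}}
\newcommand\Ad{\operatorname{Ad}}
\newcommand\ad{\operatorname{ad}}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\inte{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
One designed laser field identifies most real\\
$N$-level systems up to two solutions
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the recovery of a real free Hamiltonian and a real dipole
moment with zero diagonal from the propagator produced by one laser
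field at one time. Fix the dimension, a probability density on the
unknown operators and a small $\delta>0$. We construct a final time
and a smooth field for which, with probability at least $1-\delta$,
the problem has exactly two solutions up to the trivial shift of the
energy, and they are $\delta$-close. No bound is imposed on the
competing operators. All solutions stay $\delta$-close even if the
dipole is only required to be traceless. Whenever this larger solution
set is bounded, a nondegenerate solution cannot be unique, so two is
optimal in this class. Our field satisfies the local conditions of
Laurent, Rabitz, Salomon and Turinici for almost every Hamiltonian,
yet all its propagators are $\delta$-close to symmetric matrices.
Their conditions therefore do not imply global existence.
\end{abstract}

\section{Introduction}

A laser field can serve to measure a quantum system as well as to
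steer it. The dipole moment of a finite dimensional system can be
recovered from populations observed over long times~\cite{LB}, or from
the response to several well chosen fields~\cite{MS,LTRR}. The
identifiability result of~\cite{LTRR} is local, and its authors ask
when identification is globally well posed.

Laurent, Rabitz, Salomon and Turinici~\cite{LRST} introduced a setting
with no redundant data. One field is applied, the propagator is known
at one time, and both the free Hamiltonian and the dipole are unknown.
They give the dipole a zero diagonal, so that there are as many
unknowns as equations and a unique solution may be hoped for. Their
main question is whether every unitary target is attained. They obtain
a local answer near $\mu=0$ and propose Newton and continuation
methods, see also~\cite{NSS}.

In this paper, we examine how much of this picture holds globally. In
any fixed dimension, and for any prior density, we construct a final
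time and a smooth field such that most pairs of operators share their
propagator with exactly one other pair, up to the trivial shift of the
energy. The two pairs are as close as we wish, and the competing pairs
range over the whole unbounded space. A degree argument shows that the
second pair cannot be removed, as long as the first is nondegenerate
and the solutions with traceless dipole form a bounded set. The same
field satisfies the conditions of~\cite{LRST} for almost every
Hamiltonian, but attains only targets that are nearly symmetric.

The construction is a problem of ensemble control. The results we know
in that area concern compact families of
systems~\cite{LK,BST,LBS}, or one unbounded scalar
frequency~\cite{BCR}. Here the response of every system has to be
constrained, whatever its norm. The closest earlier result is a
theorem of Chen~\cite{Chen}, who strengthened work of
Thom~\cite{Thom} by finding two distinct words without inverses that
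are close on all pairs of unitary matrices. We use this theorem, and
two devices from its proof that are credited where they occur. Chen's
words are indistinguishable for all systems. For identification we
need two pulse sequences that differ in a prescribed way on a compact
set of systems and nearly agree on all the others. The main new steps
are Lemmas~\ref{lem:alias} and~\ref{lem:cut}, which obtain this
selectivity from the adiabatic theorem, and the exact count of the
solutions.

Section~\ref{sec:setting} formulates the problem.
Section~\ref{sec:result} states the main theorem and proves the lower
bounds. The field is built in Section~\ref{sec:field}, and the
solutions are counted in Section~\ref{sec:count}.

We close with some notation. Throughout, $N\geq2$ is fixed. As
in~\cite{LRST}, $\mathcal U$ is the group of unitary $N\times N$
matrices, $\mathcal S_\R$ is the space of real symmetric ones, and
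$\mathcal S^0_\R\subset\mathcal S_\R$ consists of those with zero
diagonal. We put $G=SU(N)$, $\g=\mathfrak{su}(N)$ and
\begin{eqnarray*}
X&=&\{(H_0,\mu)\in\mathcal S_\R\times\mathcal S_\R,\ \tr H_0=\tr\mu=0\},\\
Z&=&\{(H_0,\mu)\in X,\ \mu\in\mathcal S^0_\R\}.
\end{eqnarray*}
Thus $\dim Z=\dim G$ and $\dim X=\dim G+N-1$. We write $\|\cdot\|$ for
the operator norm, $|\cdot|$ for the Hilbert--Schmidt norm and
$M^\top$ for the transpose of $M$. The group commutator
$\{a,b\}=aba^{-1}b^{-1}$ of two unitary matrices satisfies
\begin{equation}\label{eq:comm}
\|\{a,b\}-Id\|=\|ab-ba\|\leq2\|a-Id\|\,\|b-Id\|.
\end{equation}

\section{Setting of the problem}\label{sec:setting}

Let $T>0$, $\varepsilon\in L^2(0,T;\R)$ and
$H_0,\mu\in\mathcal S_\R$. We denote by $U_\varepsilon(H_0,\mu)$ the
value at time $T$ of the solution of
$$i\dot U(t)=[H_0+\varepsilon(t)\mu]U(t),\qquad U(0)=Id.$$
Another initial state would only multiply it on the right by a
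constant. The mapping studied in~\cite{LRST} is the restriction
$$\varphi:\mathcal S_\R\times\mathcal S^0_\R\to\mathcal U,\qquad
(H_0,\mu)\mapsto U_\varepsilon(H_0,\mu).$$

Adding multiples of $Id$ to $H_0$ or $\mu$ changes the propagator by a
scalar factor, and adding $\frac{2\pi}T Id$ to $H_0$ does not change
it at all. We always count solutions modulo this trivial shift, and we
may work with traceless pairs. For $x\in Z$, define
\begin{align*}
F_\varepsilon(x)&=\{x'\in X,\ U_\varepsilon(x')=\zeta U_\varepsilon(x)
\textrm{ for some }\zeta^N=1\},\\
n_\varepsilon(x)&=\#\,(F_\varepsilon(x)\cap Z).
\end{align*}
Then $n_\varepsilon(x)$ is the number of solutions of
$\varphi(H_0',\mu')=\varphi(x)$ modulo the trivial shift. The set
$F_\varepsilon(x)$ describes the solutions when $\mu'$ is only
required to be traceless. We call $x\in Z$ \emph{regular} if the
differential of $U_\varepsilon:Z\to G$ is invertible at $x$, that is,
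if $d\varphi(x)$ is invertible.

The conditions of~\cite[Theorem 2]{LRST} require that the eigenvalues
$\lambda_a$ of $H_0$ be distinct and that, for $a\neq b$,
\begin{equation}\label{eq:cond}
\Im\,\widehat\varepsilon(\lambda_a-\lambda_b)\neq0,\quad
\widehat\varepsilon(\omega):=\int_0^T\varepsilon(t)e^{i\omega(t-\frac T2)}dt.
\end{equation}
Let $\check\varepsilon(t)=\varepsilon(T-t)$. If
$\check\varepsilon\neq\varepsilon$, then $\Im\,\widehat\varepsilon$ is
a nonzero real analytic function, and these conditions hold for almost
every $H_0$.

We shall use three elementary facts. By Duhamel's formula, $U_f$ and
its derivative in $(H_0,\mu)$ depend continuously on $f\in L^1$,
uniformly on bounded sets of operators. The field $f$ followed by $f'$
has propagator $U_{f'}U_f$. Finally,
\begin{equation}\label{eq:rev}
U_{\check f}=U_f^\top .
\end{equation}
This is clear for step fields, whose propagators are products of
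symmetric matrices, and it extends by continuity. If
$\check\varepsilon=\varepsilon$, all propagators are therefore
symmetric and no pair is regular.

\section{Global identification result}\label{sec:result}

In this section, we state our main result and then show in which
respects no other field can do better.

\begin{theorem}\label{th:main}
Let $N\geq2$ and $0<\delta<1$, and let $\nu$ be an absolutely
continuous probability measure on $Z$. There exist $T>0$, a field
$\varepsilon\in C^\infty_c(0,T)$ with $|\varepsilon|\leq1$, a number
$\eta>0$ and a compact set $K\subset Z$ with $\nu(K)\geq1-\delta$ such
that:

(i) Every $x\in K$ is regular and satisfies $n_\varepsilon(x)=2$.

(ii) If $x\in K$, $x'\in X$ and
$\|U_\varepsilon(x')-\zeta U_\varepsilon(x)\|\leq\eta$ for some
$\zeta^N=1$, then $|x'-x|<\delta$. In particular, $F_\varepsilon(x)$
is bounded.

(iii) For all $H_0,\mu\in\mathcal S_\R$,
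$$\|U_\varepsilon(H_0,\mu)-U_\varepsilon(H_0,\mu)^\top\|\leq\delta.$$
\end{theorem}

By (i) we have $\check\varepsilon\neq\varepsilon$, so
that~\eqref{eq:cond} holds for almost every $H_0$. By (iii), the range
of $\varphi$ is not even dense: the rotation $W$ of angle $\pi/2$ in a
coordinate plane has $\|W-W^\top\|=2$. No continuation method can
solve the problem for this field and this target.

\begin{theorem}\label{th:lower}
Let $T>0$ and $\varepsilon\in L^2(0,T;\R)$ be arbitrary.

(a) If $x\in Z$ is regular and $F_\varepsilon(x)$ is bounded, then
$n_\varepsilon(x)\geq2$.

(b) For every $k$, there is a nonempty open subset of $Z$ on which
$n_\varepsilon\geq k$.

(c) The range of $\varphi$ contains every symmetric unitary matrix.
\end{theorem}

\begin{proof}
(a) Identify traceless diagonals with $\R^{N-1}$. The mapping
$$\Phi:X\to G\times\R^{N-1},\quad
\Phi(H_0,\mu)=(U_\varepsilon(H_0,\mu),\diag\mu)$$
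acts between oriented manifolds of equal dimension. Let
$W=U_\varepsilon(x)$, and let $B$ be an open ball containing
$F_\varepsilon(x)$. The set $\Phi(\partial B)$ does not meet the
connected set $\{W\}\times\R^{N-1}$. Hence the degree of $\Phi$ on $B$
at $(W,m)$ does not depend on $m$. It vanishes for large $m$, and so
for $m=0$. Since $x$ is regular, $d\Phi(x)$ is invertible. If $x$ were
the only preimage of $(W,0)$, the degree would be $\pm1$.

(b) If $\check\varepsilon=\varepsilon$, the maximal rank of
$U_\varepsilon$ on $Z$ is less than $\dim Z$. On the open set where it
is attained, the fibres have positive dimension.

Otherwise, choose a traceless diagonal $H_0$ such that
$\sin(\omega T/2)\,\Im\,\widehat\varepsilon(\omega)\neq0$ for all
$\omega\in\lambda_a-\lambda_b+\frac{2\pi}T\mathbb Z$ and $a\neq b$.
This excludes countably many hyperplanes. We linearize at $(H_0,0)$ as
in~\cite{LRST}. For a variation $(h,m)\in Z$, the matrix
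$ie^{iTH_0/2}\,\delta U\,e^{iTH_0/2}$ has diagonal entries $Th_{aa}$
and off-diagonal entries
$$\frac{2\sin(\omega T/2)}{\omega}\,h_{ab}
+\widehat\varepsilon(\omega)\,m_{ab},\qquad\omega=\lambda_a-\lambda_b.$$
So $(H_0,0)$ is regular. The same holds for the pairs
$(H_0+\frac{2\pi j}T\diag(1,-1,0,\dots,0),0)$, $j\in\mathbb Z$, which
all have the same propagator. Apply the inverse function theorem at
$k$ of them.

(c) The real and imaginary parts of a symmetric unitary matrix are
commuting real symmetric matrices. It is therefore equal to
$e^{-iTH_0}=\varphi(H_0,0)$ for some $H_0\in\mathcal S_\R$.
\end{proof}

Thus the number two in (i) is optimal in the presence of (ii). The
exceptional set cannot have measure zero if $\nu$ has full support.
Up to $\delta$, the range in (iii) is the smallest possible one.

\begin{remark}
Property (ii) fails for every step field. Indeed,
$\kappa\mapsto U_\varepsilon(\kappa x)$ is then almost periodic, so it
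returns arbitrarily close to $U_\varepsilon(x)$ for arbitrarily large
$\kappa$. The main difficulty is to rule out such distant imitations
of $x$.
\end{remark}

\begin{remark}
The numbers $T$ and $\eta$ depend on $N$, $\nu$ and $\delta$, and we
do not estimate them. We also do not know whether a field with
unbounded sets $F_\varepsilon(x)$ can have $n_\varepsilon=1$ on an
open set.
\end{remark}

\section{Construction of the laser field}\label{sec:field}

In this section, we build fields whose propagator is prescribed on a
compact set of systems and nearly symmetric for all the others. We
first allow backward evolution, and then remove it with the help of
the following known result. A word is \emph{positive} if it contains
no inverses.

\begin{theorem}[{Chen \cite[Theorem 2.1]{Chen}}]\label{th:chen}
For every $N$ and $\rho>0$, there are two distinct positive words
$u,v$ in two letters, with the same number of occurrences of each
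letter, such that $\|u(A,B)-v(A,B)\|<\rho$ for all
$A,B\in\mathcal U$.
\end{theorem}

A \emph{pulse} is a field $f\in C_c^\infty(0,\tau)$ with $|f|\leq1$,
of any duration $\tau>0$. The mappings $U_f:X\to G$ associated with
pulses form a semigroup $\cP$ under pointwise multiplication.
By~\eqref{eq:rev}, it is stable under transposition. Let $\Gamma$ be
the group generated by $\cP$. The mappings
$$E_{\tau,s}(H_0,\mu)=e^{-i\tau(H_0+s\mu)},\qquad\tau>0,\ |s|\leq1,$$
are limits of elements of $\cP$, in $C^1$ on bounded sets.

\subsection{Symmetries}

Every automorphism of $\g$ has the form $\xi\mapsto W\xi W^*$ or
$\xi\mapsto W\bar\xi W^*$, with $W\in\mathcal U$. Let $\cG$ be the
compact group of those for which $W$ can be taken to be a real
orthogonal matrix $O$. It acts on $G$ by the same formulas. It acts on
$X$ through $(iH_0,i\mu)$, that is, by $x\mapsto\pm OxO^\top$. The
Schr\"odinger equation gives
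\begin{equation}\label{eq:equiv}
g(\theta x)=\theta(g(x)),\qquad g\in\Gamma,\ \theta\in\cG.
\end{equation}

Let $S\subset X$ be the subspace where
$H_0=\diag(\lambda_1,\dots,\lambda_N)$. Let $S^+$ be the open subset
of $S$ defined by the following conditions:
\begin{itemize}
\item $\lambda_1<\dots<\lambda_N$, and the gaps $\lambda_b-\lambda_a$,
$a<b$, are pairwise distinct;
\item $\mu_{a,a+1}>0$ for $1\leq a<N$;
\item $\lambda_1+\lambda_N>0$ if $N\geq3$.
\end{itemize}

\begin{lemma}\label{lem:sym}
The mapping $(\theta,x)\mapsto\theta x$ is a diffeomorphism from
$\cG\times S^+$ onto an open subset of $X$. For $x=(H_0,\mu)\in S^+$,
the matrices $iH_0$ and $i\mu$ generate $\g$, and any automorphism of
$\g$ that sends $ix$ into $iX$ belongs to $\cG$.
\end{lemma}

\begin{proof}
Suppose that $x$ and $\pm OxO^\top$ lie in $S^+$. If $N\geq3$, the
last condition forces the sign $+$. If $N=2$, we may assume it,
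because complex conjugation on $\g$ is conjugation by a rotation. The
first condition then makes $O$ diagonal, and the second gives
$O=\pm Id$. So the mapping is injective. Its image is open and its
inverse is smooth, because simple eigenvalues and their eigenvectors
vary smoothly.

Let $e_{a,b}$ be the matrix units. Since the gaps are distinct, a
polynomial in $(\ad iH_0)^2$ sends $i\mu$ to
$i(e_{a,a+1}+e_{a+1,a})$. One more bracket gives
$e_{a,a+1}-e_{a+1,a}$, and these matrices generate $\g$. Finally, if
$WxW^*$ is real, then $W^\top W$ commutes with $H_0$ and $\mu$. It is
thus scalar, and $W$ is a multiple of a real orthogonal matrix.
\end{proof}

\subsection{Control with backward evolution}

A \emph{window} $V$ is a finite union of disjoint closed balls of $S$
contained in $S^+$. The group $\GG=C^1(V,G)$ is connected, and so is
generated by any neighborhood of $Id$. For a closed subgroup
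$\mathbb H$ of $\GG$, put
$$L(\mathbb H)=\{\xi\in C^1(V,\g),\ e^{t\xi}\in\mathbb H
\textrm{ for all }t\in\R\}.$$
This is a closed Lie algebra, by the Trotter and commutator product
formulas in the Banach algebra $C^1(V,\C^{N,N})$. A partition of unity
gives the following criterion.

\smallskip
\noindent$(*)$ \emph{If $L(\mathbb H)$ contains a $C^1(V,\R)$-module
whose values span $\g$ at each point of $V$, then $\mathbb H=\GG$.}
\smallskip

The next lemma follows the usual method of ensemble control, which
combines Lie brackets with polynomial approximation~\cite{LK}.

\begin{lemma}\label{lem:dense}
For every window $V$, the group $\Gamma$ is dense in $C^1(V,G)$.
\end{lemma}

\begin{proof}
Let $L$ be the Lie algebra of the closure of $\Gamma$. This closure
contains the $E_{\tau,s}$. Hence $L$ contains the functions
$\xi_1=iH_0$ and $\xi_2=i\mu$, and the Lie algebra $L_0$ that they
generate. The values of $L_0$ fill $\g$ at each point of $S^+$. Give
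$\g$ the scalar product
$\langle\xi,\xi'\rangle=-\tr(\ad\xi\,\ad\xi')$.

We first show that $L$ is stable under multiplication by the functions
$\langle\xi,\xi'\rangle$, for $\xi,\xi'\in L_0$. On endomorphisms $b$
of $\g$, define
$$\Delta b=-[\ad\xi_1,[\ad\xi_1,b]]-[\ad\xi_2,[\ad\xi_2,b]].$$
At each point of $V$, the operator $\Delta$ is symmetric and
nonnegative. Its kernel is the commutant of $\ad\g$, which consists of
the scalars. For small $t>0$, the restriction of $1-t\Delta$ to
traceless endomorphisms thus has norm at most some $q<1$ on $V$. Its
$k$-th power is $O(kq^k)$ in $C^1$. For $b=\ad\xi\,\ad\xi'$, it
follows that
$$(1-t\Delta)^kb\longrightarrow
-\frac{\langle\xi,\xi'\rangle}{\dim\g}\,Id\quad\textrm{in }C^1.$$
The left side is a polynomial in $\ad\xi_1$ and $\ad\xi_2$, so it
preserves $L$. The limit then preserves $L$ as well.

These functions separate the points of $S^+$. Indeed, if they agree at
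$x$ and $x'$, then $\xi(x)\mapsto\xi(x')$, $\xi\in L_0$, is a well
defined automorphism of $\g$. Lemma~\ref{lem:sym} gives $x'=x$.

They also separate tangent vectors. Suppose that their derivatives at
$x$ vanish in the direction $\dot x=(\dot H_0,\dot\mu)\in S$. Then
$\xi(x)=0$ implies $d\xi(x)\dot x=0$. So
$\xi(x)\mapsto d\xi(x)\dot x$ is a well defined derivation of $\g$,
equal to $\ad\chi$ for some $\chi\in\g$. The diagonal matrix
$\dot H_0=[\chi,H_0]$ has zero diagonal, so it vanishes and $\chi$ is
diagonal. Then $\dot\mu=[\chi,\mu]$ is both real and purely imaginary,
and $\dot x=0$.

By Nachbin's theorem~\cite{Nachbin}, a unital algebra of smooth real
functions on a manifold that separates points and tangent vectors is
$C^1$-dense on compact sets. Hence $L$ is a $C^1(V,\R)$-module, and
$(*)$ applies.
\end{proof}

\subsection{Systems of large norm}

The homomorphisms from $\Gamma$ to $G$ form a compact space for
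pointwise convergence. Each $x\in X$ defines one, namely
$g\mapsto g(x)$. For $Y\subset X$, let $\widehat Y$ be the closure of
the set of homomorphisms defined by the points of $Y$. It includes all
limiting behaviors of systems of $Y$ whose norm tends to infinity. We
show that none of these imitates a point of $S^+$.

\begin{lemma}\label{lem:alias}
Let $Y\subset X$ be closed and $\cG$-invariant, and let
$x\in S^+\setminus Y$ and $\sigma\in\widehat Y$. There is no
automorphism $\theta$ of $\g$ such that
\begin{equation}\label{eq:alias}
\Ad\sigma(g)=\theta\circ\Ad g(x)\circ\theta^{-1}
\quad\textrm{for all }g\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Assume~\eqref{eq:alias}, and take a net $x_j=(H_j,\mu_j)$ in $Y$ with
$g(x_j)\to\sigma(g)$ for all $g$. Suppose first that it has a cluster
point $x'\in Y$. Then $\sigma(g)=g(x')$, and~\eqref{eq:alias} extends
by continuity to $g=E_{\tau,s}$. Differentiating at $\tau=0$ gives
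$ix'=\theta(ix)$. By Lemma~\ref{lem:sym}, $x\in\cG x'\subset Y$, a
contradiction.

We may therefore assume that $\kappa_j=|x_j|\to\infty$ and that
$x_j/\kappa_j\to(H_\infty,\mu_\infty)\neq0$. The traceless matrix
$H_\infty+s\mu_\infty$ is nonzero, hence not scalar, for some
$s\in(-1,1)$. So there are a closed interval $I\subset[-1,1]$ of
positive length and a number $c$ which, for all $s\in I$, lies
strictly between two consecutive eigenvalues of this matrix.
Eventually the same holds, with a uniform gap, for
$A_j(s)=(H_j+s\mu_j)/\kappa_j$. Let $\Pi_j(s)$ be the spectral
projection of $A_j(s)$ above $c$.

Fix $s_0\in I$, and let $f:[0,\tau]\to I$ be smooth and equal to $s_0$
near both ends. We recall the adiabatic estimate~\cite{Kato}. Write
$A=A_j(f(t))$ and $\Pi=\Pi_j(f(t))$. The matrix $\dot\Pi$ is block
off-diagonal with respect to $\Pi$. Because of the gap, the equation
$i[A,R]=\dot\Pi$ has a unique block off-diagonal solution $R(t)$, and
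$\dot R$ is bounded uniformly in $j$. Moreover, $R$ vanishes at both
ends. Along $\dot U=-i\kappa_jAU$ we have
$$\frac d{dt}\left[U^*\left(\Pi-\kappa_j^{-1}R\right)U\right]
=-\kappa_j^{-1}U^*\dot RU,$$
and therefore
\begin{equation}\label{eq:adia}
[U_f(x_j),\Pi_j(s_0)]\to0.
\end{equation}

Let $f_0$ be a smooth monotone ramp from $0$ to $s_0$, constant near
its ends. Both $U_{f_0}^\top U_{f_0}$ and $U_{f_0}^\top U_fU_{f_0}$
lie in $\cP$, so that $g_f=U_{f_0}^{-1}U_fU_{f_0}$ lies in $\Gamma$.
Along a subnet, $U_{f_0}(x_j)^{-1}\Pi_j(s_0)U_{f_0}(x_j)$ converges to
a projection other than $0$ and $Id$, which does not depend on $f$.
By~\eqref{eq:adia}, it commutes with every $\sigma(g_f)$. The
operators $\Ad\sigma(g_f)$ thus have a common nonzero fixed vector in
$\g$. By~\eqref{eq:alias}, so do the operators $\Ad U_f(x)$.

Let $f$ tend to a constant $s\in I$ in $L^1$. The latter vector is
then fixed by all the $\Ad E_{\tau,s}(x)$ with $s\in I$. It commutes
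with both components of $x$, contrary to Lemma~\ref{lem:sym}.
\end{proof}

\subsection{Selective products}

From now on, we fix $P,Q\in G$ generating a finite group $\mathcal H$
that acts irreducibly on $\C^N$. One can take the clock and shift
matrices, multiplied by suitable roots of unity. Only $0\in\g$ is
fixed by both $\Ad P$ and $\Ad Q$. As in~\cite{Thom}, we use
commutators to produce uniformly small elements.

\begin{lemma}\label{lem:cut}
Let $V$ be a window, and let $\Psi\in C^1(S,\g)$ vanish outside $V$.
There are $g_n\in\Gamma$ such that $g_n\to e^\Psi$ in $C^1(V,G)$ and
$g_n\to Id$ uniformly on $X\setminus\cG V$.
\end{lemma}

\begin{proof}
The differential of $(\alpha,\beta)\mapsto\{P,\alpha\}\{Q,\beta\}$ at
$(Id,Id)$ is $(\xi,\xi')\mapsto(\Ad P-1)\xi+(\Ad Q-1)\xi'$. It is
onto, since a vector orthogonal to its range is fixed by $\Ad P$ and
$\Ad Q$. The implicit function theorem gives $r>0$ and smooth
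$G$-valued functions $\alpha,\beta$ of $(c_1,c_2,m)$, defined when
$c_1,c_2,m$ are within $r$ of $P,Q,Id$, such that
\begin{equation}\label{eq:factor}
m=\{c_1,\alpha\}\{c_2,\beta\},\qquad
\alpha=\beta=Id\ \textrm{ if }m=Id.
\end{equation}
We choose $r$ so that $\alpha$ and $\beta$ stay within $1/N$ of $Id$.
Their principal logarithms then lie in $\g$. Let
$\mathcal O\subset\GG=C^1(V,G)$ be the set of mappings that stay
within $r$ of $Id$. There is an integer $k$ such that each element of
$\GG$ within $1/N$ of $Id$ is the $k$-th power of an element of
$\mathcal O$.

Take a window $V_1$ with $V\subset\inte V_1$, and put
$Y=X\setminus\cG\inte V_1$. For $\Sigma\subset\widehat Y$ and
$M\in\GG$, define
$$\ell_\Sigma(M)=\inf\,\limsup_{n\to\infty}\,
\sup_{\sigma\in\Sigma}\|\sigma(g_n)-Id\|,$$
where the infimum is over the sequences $g_n\in\Gamma$ tending to $M$
in $\GG$. Such sequences exist by Lemma~\ref{lem:dense}. The function
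$\ell_\Sigma$ is bounded by $2$, subadditive and lower semicontinuous.
It is invariant under inversion and conjugation. Its zero set
$\cN_\Sigma$ is thus a closed normal subgroup of $\GG$. The first
three steps show that $\cN_{\widehat Y}=\GG$.

\emph{Step 1: one point.} Let $\sigma\in\widehat Y$ and
$\cN=\cN_{\{\sigma\}}$. Suppose that, for some $x\in V$, all the
elements of $\cN$ take scalar values at $x$. Let $\mathbb H$ be the
closure of $\{(g,\sigma(g)),\ g\in\Gamma\}$ in $\GG\times G$. It
projects onto $\GG$, since $G$ is compact, and $\cN$ is the set of $M$
with $(M,Id)\in\mathbb H$.

Regard $G$ as the group of constants in $\GG$. The compact Lie group
$\mathbb H_0=\mathbb H\cap(G\times G)$ projects onto the first factor.
By our assumption, its second projection has finite kernel. Hence
$\dim\mathbb H_0=\dim G$, the second projection is onto, and the Lie
algebra of $\mathbb H_0$ is the graph of an automorphism $\theta$ of
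$\g$. Each $(a,b)\in\mathbb H_0$ normalizes this graph, so
$\Ad b=\theta\circ\Ad a\circ\theta^{-1}$.

Given $g\in\Gamma$, choose $a$ with $(a,\sigma(g))\in\mathbb H_0$.
Then $a^{-1}g\in\cN$, so $\Ad a=\Ad g(x)$. This
gives~\eqref{eq:alias} and contradicts Lemma~\ref{lem:alias}.

So for each $x\in V$, some $c\in\cN$ is not scalar at $x$. For
$c\in\cN$ and $\xi\in C^1(V,\g)$, Trotter's formula gives
$$e^{t(\Ad c-1)\xi}=\lim_{n\to\infty}\{c,e^{t\xi/n}\}^n\in\cN.$$
The functions $(\Ad c-1)\xi$ span a $C^1(V,\R)$-module. Its values at
any point form a nonzero $\Ad G$-invariant subspace, which must be
$\g$. By $(*)$, $\cN=\GG$.

\emph{Step 2: a neighborhood.} By Step 1, there are
$c_1,c_2\in\Gamma$ within $r$ of $P,Q$ on $V$ such that
$\|\sigma(c_i)-Id\|<1/(8k)$. These two inequalities persist on a
neighborhood $\Sigma$ of $\sigma$ in $\widehat Y$. Let
$\Lambda=\sup_{\mathcal O}\ell_\Sigma$. For $M\in\mathcal O$,
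formula~\eqref{eq:factor} gives $M=\{c_1,\alpha\}\{c_2,\beta\}$, where
$\alpha,\beta\in\GG$ and
$\ell_\Sigma(\alpha),\ell_\Sigma(\beta)\leq k\Lambda$.
By~\eqref{eq:comm},
$$\ell_\Sigma(M)\leq2\cdot2\cdot\frac1{8k}\cdot k\Lambda=\frac\Lambda2.$$
Hence $\Lambda=0$ and $\cN_\Sigma=\GG$.

\emph{Step 3: finite unions.} Suppose that
$\cN_\Sigma=\cN_{\Sigma'}=\GG$. By~\eqref{eq:comm}, the commutator of
an element that is small on $\Sigma$ with one that is small on
$\Sigma'$ is small on both. So $\cN_{\Sigma\cup\Sigma'}$ contains all
commutators of $\GG$. By~\eqref{eq:factor} it contains $\mathcal O$,
and it equals $\GG$. Since $\widehat Y$ is compact, we obtain
$\cN_{\widehat Y}=\GG$.

\emph{Step 4: conclusion.} Dividing $\Psi$ by an integer and taking a
power at the end, we may assume that $e^\Psi$ stays within $r$ of
$Id$. By~\eqref{eq:factor}, $e^\Psi=\{P,\alpha\}\{Q,\beta\}$, where
$\alpha,\beta\in C^1(V_1,G)$ equal $Id$ outside $V$. By
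Lemma~\ref{lem:dense}, choose $\alpha_n,\beta_n\in\Gamma$ tending to
$\alpha,\beta$ in $C^1(V_1,G)$. By Step 3, choose $P_n,Q_n\in\Gamma$
tending to $P,Q$ in $\GG$ and to $Id$ uniformly on $Y$. Put
$$g_n=\{P_n,\alpha_n\}\{Q_n,\beta_n\}.$$
Then $g_n\to e^\Psi$ in $\GG$. By~\eqref{eq:comm}
and~\eqref{eq:equiv}, $g_n\to Id$ uniformly on $Y$ and on
$\cG(V_1\setminus V)$. These two sets cover $X\setminus\cG V$.
\end{proof}

\subsection{Time reversal for most systems}

We call a window $V$ \emph{reversible} if $\cP$ is dense in
$C^1(V,G)$. The next lemma uses the cyclic shift iteration
of~\cite[Proposition 4.3]{Chen}, whose idea comes from inverse-free
gate synthesis~\cite{BGT}. We add an estimate of the derivative.

\begin{lemma}\label{lem:inv}
There is $r_1>0$ with the following property. Let $K\subset S^+$ be
compact, and suppose that some $A,B\in\cP$ stay within $r_1$ of $P,Q$
on $K$. Then each element of $\Gamma$ is a limit of elements of $\cP$,
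uniformly on $K$ together with first derivatives. In particular, if
$K$ is a window, it is reversible.
\end{lemma}

\begin{proof}
First regard $E,A,B$ as variables in $G$, with base point $(Id,P,Q)$.
Since $\mathcal H$ is finite, there is a positive word $w_0$ that
begins with $E$, equals $Id$ at the base point, and has prefixes
$p_1,\dots,p_l$ whose values at the base point enumerate
$\mathcal H$. We take $p_1$ empty and define
$$w_{n+1}=(p_1^{-1}w_np_1)\cdots(p_l^{-1}w_np_l).$$
By induction, $w_n$ is a positive word beginning with $w_0$, because
each factor above is a cyclic shift of $w_n$.

Near the base point, $\xi_n=\log w_n$ obeys a smooth recursion
$\xi_{n+1}=\mathcal F(E,A,B;\xi_n)$ with $\mathcal F(\,\cdot\,;0)=0$.
At the base point, $\partial_\xi\mathcal F(\,\cdot\,;0)$ equals
$\sum_{h\in\mathcal H}\Ad h$, which vanishes by irreducibility. So, on
a fixed neighborhood of the base point,
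$$|\xi_{n+1}|\leq\tfrac12|\xi_n|,\qquad
|d\xi_{n+1}|\leq\tfrac12|d\xi_n|+C|\xi_n|.$$
Thus the positive words $E^{-1}w_n$ tend to $E^{-1}$ in $C^1$ on this
neighborhood, which defines $r_1$.

Now substitute the given $A,B$ and $E=E_{\tau,s}$, with $\tau$ small.
The closure of $\cP$, for the convergence in the statement, is a
semigroup. It therefore contains $E_{\tau,s}^{-1}$. Approximating a
pulse by step fields, we see that it contains $\cP^{-1}$, and hence
$\Gamma$. The last assertion follows from Lemma~\ref{lem:dense}.
\end{proof}

\begin{lemma}\label{lem:most}
Let $\nu'$ be a Borel probability measure on $S^+$ and $\delta>0$.
There is a reversible window $V$, whose balls have diameters less than
$\delta$, such that $\nu'(\inte V)>1-\delta$.
\end{lemma}

\begin{proof}
We use the Vitali--Besicovitch covering theorem, with balls whose
boundaries are $\nu'$-null. It shows that any open set
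$\Omega\subset S^+$ contains windows with arbitrarily small balls
whose interiors have measure arbitrarily close to $\nu'(\Omega)$. Take
a window $V_0$ whose interior $\Omega_0$ satisfies
$\nu'(\Omega_0)>1-\delta$.

By Lemma~\ref{lem:dense}, two elements of $\Gamma$ stay within $r_1/2$
of $P$ and $Q$ on $V_0$. They are words in some
$a_1,\dots,a_m\in\cP$ and their inverses. Put $a=a_1\cdots a_m$. Since
$$a_i^{-1}=a_{i+1}\cdots a_m\,a^{-1}\,a_1\cdots a_{i-1},$$
they are positive words in $a_1,\dots,a_m$ and $a^{-1}$. Hence there
is $\rho>0$ such that, for any $p\in\cP$, substituting $p$ for
$a^{-1}$ gives $A,B\in\cP$ within $r_1$ of $P,Q$ on the open set
$$\Omega(p)=\{x\in\Omega_0,\ \|a(x)p(x)-Id\|<\rho\}.$$
By Lemma~\ref{lem:inv}, every window in $\Omega(p)$ is reversible. It
remains to show that $\omega=\sup_p\nu'(\Omega(p))$ equals
$\nu'(\Omega_0)$.

By compactness, there is an integer $J$ such that each $W\in G$
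satisfies $\|W^j-Id\|<\rho$ for some $1\leq j\leq J$. Let $p\in\cP$,
and let $K\subset\Omega(p)$ be compact, possibly empty. By
Lemma~\ref{lem:inv}, some $q\in\cP$ satisfies $\|aq-Id\|<\rho/J$ on
$K$. The sets $\Omega(q(aq)^{j-1})$, $1\leq j\leq J$, all contain $K$,
and together they cover $\Omega_0$. Therefore
$$\omega\geq\nu'(K)+\frac{\nu'(\Omega_0)-\nu'(K)}J.$$
Letting $\nu'(K)$ tend to $\omega$ gives $\omega=\nu'(\Omega_0)$.
\end{proof}

\subsection{Return to physical fields}

The proof below uses the exchange $(u,v)\mapsto(ucv,vcu)$ and the
approximation of general words by ratios of positive ones. Both are
taken from~\cite[Section 3 and Lemma 4.4]{Chen}.

\begin{theorem}\label{th:synth}
Let $V$ be a reversible window, and let $\Psi\in C^1(S,\g)$ vanish
outside $V$. There are $U_n\in\cP$ such that $U_n\to e^\Psi$ in
$C^1(V,G)$ and
$$\sup_{x\in X\setminus\cG V}\|U_n(x)-U_n(x)^\top\|\to0.$$
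\end{theorem}

\begin{proof}
Give $\Gamma$ the topology of convergence both in $\GG=C^1(V,G)$ and
uniformly on $X$. This makes it a metrizable topological group. Let
$\mathcal R$ be the closure of $\cP\cP^{-1}$ in $\Gamma$. We claim
that $\mathcal R=\Gamma$.

Let $a,b\in\cP$ and $\rho>0$. Take the two words of
Theorem~\ref{th:chen}, cancel their longest common prefix, and append
the same letter to both. Evaluating them at $a,b$ gives $u_0\in a\cP$
and $v_0\in b\cP$ with $\|u_0-v_0\|<\rho$ on $X$. For $c\in\cP$, write
$$u=u_0cv_0=ap,\qquad v=v_0cu_0=bq,\qquad p,q\in\cP.$$
Whatever $c$ is, $\|u-v\|<2\rho$ on $X$. Since $V$ is reversible, we
can let $c\to u_0^{-1}$ in $\GG$, and then $u$ and $v$ both tend to
$v_0$ in $\GG$. Choosing first $\rho$ and then $c$, we make $uv^{-1}$
arbitrarily close to $Id$ in $\Gamma$. As
$pq^{-1}=a^{-1}(uv^{-1})b$, this proves $a^{-1}b\in\mathcal R$.

The set $\mathcal R$ is stable under left multiplication by $\cP$ and
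right multiplication by $\cP^{-1}$. It thus contains
$\cP^{-1}\cP\cP^{-1}$, and so is also stable under left multiplication
by $\cP^{-1}$. It contains $Id$, and the claim follows.

With Lemma~\ref{lem:cut}, we obtain $u_n,v_n\in\cP$ such that
$u_nv_n^{-1}$ tends to $e^\Psi$ in $\GG$, and to $Id$ uniformly on
$X\setminus\cG V$. Multiplying $u_n$ and $v_n$ on the right by the
same element of $\cP$ does not change this ratio. By reversibility, we
may therefore assume that $v_n\to Id$ in $\GG$. We now apply the pulse
of $u_n$, followed by the mirror image of the pulse of $v_n$:
$$U_n=v_n^\top u_n=v_n^\top(u_nv_n^{-1})v_n\in\cP.$$
Then $U_n\to e^\Psi$ in $\GG$. On $X\setminus\cG V$, the distance from
$U_n$ to the symmetric matrix $v_n^\top v_n$ tends to zero uniformly.
\end{proof}

\begin{remark}
An asymmetric field that satisfies only part (iii) of
Theorem~\ref{th:main} is easier to obtain. It suffices to form
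$v^\top u$ from the words of Theorem~\ref{th:chen}, evaluated at two
distinct pulses of equal duration. The rest of this section is needed
for parts (i) and (ii).
\end{remark}

\section{Counting the solutions}\label{sec:count}

This final section proves Theorem~\ref{th:main}. We choose $\Psi$ so
that its fibres are small round spheres, each of which meets $Z$ at
two points. We then show that this survives the approximation of
Theorem~\ref{th:synth}.

\subsection{A model with two solutions}

For an orthogonal matrix $O$, let $O^{(2)}$ be the matrix with entries
$O_{ab}^2$. If $m$ is diagonal, the diagonal of $OmO^\top$ is obtained
by applying $O^{(2)}$ to the diagonal of $m$. The analytic function
$\det O^{(2)}$ equals $1$ at the diagonal sign matrices, which meet
both components of the orthogonal group. So $O^{(2)}$ is invertible
for the eigenbasis $O$ of almost every $H_0$.

For such an $H_0$, the off-diagonal part of $O^\top\mu O$ is an
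injective linear function of $\mu\in\mathcal S^0_\R$, and hence a
bijective one. All its off-diagonal entries are then nonzero for
almost every $\mu$. It follows that $\nu$-almost every point of $Z$
lies in $\cG S^+$. Let $\nu'$ be the image of $\nu$ under the
projection $\cG S^+\to S^+$. Let $V=B_1\cup\dots\cup B_l$ be the
window of Lemma~\ref{lem:most}, where the ball $B_j$ has center $b_j$
and radius $\rho_j<\delta/2$.

Put $d=\frac{N(N+1)}2-1$. The elements of $\g$ with diagonal imaginary
part form a subspace $\mathfrak s$ of dimension $d$. Let
$\mathfrak s^+$ be the open cone of those $\xi\in\mathfrak s$ for
which $\Im\xi_{aa}$ is strictly increasing in $a$, all the
$\xi_{a,a+1}$ are positive and, if $N\geq3$,
$\Im(\xi_{11}+\xi_{NN})>0$. The argument of Lemma~\ref{lem:sym} shows
that $(\theta,\xi)\mapsto\theta\xi$ is a diffeomorphism from
$\cG\times\mathfrak s^+$ onto an open subset of $\g$.

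Decompose $S$ orthogonally as $\R h\oplus D\oplus D'$. Here $h$ is a
unit vector with zero dipole component, and $D$ consists of the pairs
$(0,\mu)\in S$ with $\mu$ diagonal. Then $\dim D'=d-1$. Choose
diffeomorphisms $\gamma_1,\dots,\gamma_l$ from $D'$ onto disjoint open
subsets of the unit sphere of $\mathfrak s$, all contained in
$\mathfrak s^+$. Write the points of $B_j$ as $b_j+th+y+z$, with
$y\in D$ and $z\in D'$, and define on $B_j$
$$\Psi=\kappa\,(\rho_j^2-t^2-|y|^2-|z|^2)^2\,\gamma_j(z).$$
Extended by zero, $\Psi$ is $C^1$ on $S$. We fix $\kappa>0$ so that
$\|\Psi\|\leq\min(\frac\delta4,\frac1{2N})$, and define the model
$$M:\cG V\to G,\qquad M(\theta x)=\theta(e^{\Psi(x)}).$$
On $\cG\inte V$, the real part of $\log M$ is a nonzero antisymmetric
matrix, so that $M\neq M^\top$.

Let $x=\theta(b_j+th+y+z)$ lie in $\cG\inte V$. The value $M(x)$
determines $\theta$, $j$, $z$ and $t^2+|y|^2$. The fibre of $M$
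through $x$ is therefore the sphere
\begin{equation}\label{eq:fibre}
\{\theta(b_j+t'h+y'+z),\ t'^2+|y'|^2=t^2+|y|^2\}.
\end{equation}
In the same way, the kernel of $dM(x)$ consists of the vectors
$\theta(\dot th+\dot y)$ with $t\dot t+y\cdot\dot y=0$.

Let $Z'$ be the set of those $x\in Z\cap\cG\inte V$ for which
$t\neq0$ and $O^{(2)}$ is invertible, where $O$ is the orthogonal
matrix associated with $\theta$. For $x\in Z'$, a vector
$\theta(\dot th+\dot y)$ lies in $Z$ if and only if $\dot y=0$. Hence
the differential of $M$ along $Z$ is invertible at $x$, and the
sphere~\eqref{eq:fibre} meets $Z$ exactly at the two points
$$x\qquad\textrm{and}\qquad\tilde x=x-2t\,\theta h\in Z'.$$
On each ball, $t=0$ is a nontrivial affine condition on the spectrum
of $\pm H_0$, and so defines a $\nu$-null set. Thus
$\nu(Z')=\nu'(\inte V)>1-\delta$. We fix a compact set $K\subset Z'$
with $\nu(K)\geq1-\delta$.

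\subsection{Proof of Theorem~\ref{th:main}}

Let $U_n=U_{\varepsilon_n}$ be given by Theorem~\ref{th:synth}.
By~\eqref{eq:equiv} and Lemma~\ref{lem:sym}, $U_n\to M$ in $C^1$ on
the compact set $\cG V$. We show that $\varepsilon=\varepsilon_n$ and
$\eta=1/n$ have the required properties for all large $n$.

On $\cG V$ we have $\|M-M^\top\|\leq\delta/2$, and on the rest of $X$
we have $\|U_n-U_n^\top\|\to0$ uniformly. The traces of $H_0$ and
$\mu$ contribute only a scalar factor. This proves (iii).

Suppose that (ii) fails along a subsequence, at points $x_n\in K$ and
$x_n'\in X$. We may assume that $x_n\to x\in K$ and that $\zeta$ does
not depend on $n$. Then
$$\|U_n(x_n')-U_n(x_n')^\top\|\to\|M(x)-M(x)^\top\|>0,$$
so $x_n'\in\cG V$ for large $n$. Any cluster point $x'$ of $(x'_n)$
satisfies $M(x')=\zeta M(x)$. Since $M$ stays within $\frac1{2N}$ of
$Id$, while $|\zeta-1|\geq4/N$ unless $\zeta=1$, we have $\zeta=1$.
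So $x'$ lies on the sphere~\eqref{eq:fibre}, and
$|x'-x|\leq2\rho_j<\delta$. This contradicts $|x_n'-x_n|\geq\delta$.

Suppose finally that (i) fails along a subsequence, at points
$x_n\to x$ of $K$. The differential of $M$ along $Z$ is invertible at
$x$ and at $\tilde x$. By the inverse function theorem and the $C^1$
convergence, these two points have fixed disjoint neighborhoods in $Z$
with the following property. For large $n$, each of them is mapped by
$U_n$ diffeomorphically onto a set that contains a fixed neighborhood
of $M(x)$ and lies within $1/N$ of $Id$. Hence $x_n$ is regular, and
each neighborhood contains exactly one point of
$F_{\varepsilon_n}(x_n)$.

The argument given for (ii) shows that any sequence
$x_n'\in F_{\varepsilon_n}(x_n)\cap Z$ eventually lies in $\cG V$, and
that its cluster points lie on the sphere~\eqref{eq:fibre}. They also
lie in $Z$, so they can only be $x$ and $\tilde x$. For large $n$
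there is thus no solution outside the two neighborhoods, and
$n_{\varepsilon_n}(x_n)=2$. This contradiction proves (i) and
completes the proof of Theorem~\ref{th:main}.

\begin{thebibliography}{99}

\bibitem{LB} C. Le Bris, M. Mirrahimi, H. Rabitz and G. Turinici,
``Hamiltonian identification for quantum systems: well-posedness and
numerical approaches,'' \emph{ESAIM Control Optim. Calc. Var.},
vol.~13, 2007.

\bibitem{MS} Y. Maday and J. Salomon, ``A greedy algorithm for the
identification of quantum systems,'' in \emph{Proc. 48th IEEE Conf.
Decision and Control}, 2009.

\bibitem{LTRR} Z. Leghtas, G. Turinici, H. Rabitz and P. Rouchon,
``Hamiltonian identification through enhanced observability utilizing
quantum control,'' arXiv:1102.2717, 2011.

\bibitem{LRST} P. Laurent, H. Rabitz, J. Salomon and G. Turinici,
``Control through operators for quantum chemistry,'' arXiv:1203.2415,
2012.

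\bibitem{NSS} M. Ndong, J. Salomon and D. Sugny, ``Newton algorithm
for Hamiltonian characterization in quantum control,'' \emph{J. Phys.
A}, vol.~47, 2014.

\bibitem{LK} N. Khaneja and J.-S. Li, ``Noncommuting vector fields,
polynomial approximations and control of inhomogeneous quantum
ensembles,'' arXiv:quant-ph/0510012, 2005.

\bibitem{BST} M. Belhadj, J. Salomon and G. Turinici, ``Ensemble
controllability and discrimination of perturbed bilinear control
systems on connected, simple, compact Lie groups,'' \emph{Eur. J.
Control}, vol.~22, 2015.

\bibitem{LBS} R. Liang, U. Boscain and M. Sigalotti, ``Ensemble
control of $n$-level quantum systems with a scalar control,''
arXiv:2501.12357, 2025.

\bibitem{BCR} K. Beauchard, J.-M. Coron and P. Rouchon,
``Controllability issues for continuous-spectrum systems and ensemble
controllability of Bloch equations,'' \emph{Comm. Math. Phys.},
vol.~296, 2010.

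\bibitem{Chen} Z. Chen, ``Positive almost laws in every fixed unitary
dimension,'' arXiv:2612.28531, 2026.

\bibitem{Thom} A. Thom, ``Convergent sequences in discrete groups,''
\emph{Canad. Math. Bull.}, vol.~56, 2013.

\bibitem{Nachbin} L. Nachbin, ``Sur les alg\`ebres denses de fonctions
diff\'erentiables sur une vari\'et\'e,'' \emph{C. R. Acad. Sci.
Paris}, vol.~228, 1949.

\bibitem{Kato} T. Kato, ``On the adiabatic theorem of quantum
mechanics,'' \emph{J. Phys. Soc. Japan}, vol.~5, 1950.

\bibitem{BGT} A. Bouland and T. Giurgic\u a-Tiron, ``Efficient
universal quantum compilation: an inverse-free Solovay--Kitaev
algorithm,'' arXiv:2112.02040, 2021.

\end{thebibliography}

\end{document}
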